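# Simultaneous Tolerance-Based Fairness Auditing: The Least Favorable Lattice and the Exact Price of Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tolerance-based fairness audit calibrates every group as if its disparity were on the tolerance boundary. Among many groups, few are that close, so part of the multiplicity correction is unnecessary. We determine exactly how much can be removed. Suppose that the disparities are spread across the boundary with $N$ groups per standard error. An oracle who knows their distribution needs a Bonferroni correction for only $N/\sqrt{2\log N}$ tests. We prove that every audit that is valid for all configurations must pay for
$$\frac{2\sqrt2\,\pi}{1-e^{-2\sqrt2\,\pi}}\approx 8.887$$
times as many. The constant is the same for binary, normal and other exponential-family metrics. We attain it with an empirical likelihood audit that remains valid when each group has its own unknown distribution. If $N^{1-\beta}$ errors are allowed, $2\sqrt2\,\pi$ is replaced by $2\pi\sqrt{2\beta}$. The same limits hold for screening with control of missed violations.

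## 1 Introduction

Fairness audits often examine many subgroups and ask which disparities exceed a tolerance (Cherian and Candès, 2024). Tang, Xie and Zhu (2026) study
$$H_{0j}:\ 0\le\epsilon_j\le\epsilon_0\quad\text{versus}\quad H_{1j}:\ \epsilon_j>\epsilon_0,$$
where $\epsilon_j$ is the disparity of group $j$. Their constrained empirical likelihood (CEL) test is calibrated at the least favorable point $\epsilon_0$ and is conservative inside the tolerance region. Their split tests, SEL and ASEL, are more sensitive, but lose error control in their simultaneous experiments.

Two lines of work address such conservativeness. The first discards groups that look clearly acceptable, or conditions on a small $p$-value (Hansen, 2005; Zhao et al., 2019; Tian and Ramdas, 2019; Ellis et al., 2020). These methods keep their frequentist guarantees. They replace the number of groups by counts such as $\#\{p_j\le\tau\}/\tau$, which for fixed tuning constants are at least of order $N$. The second line estimates the distribution of the effects by empirical Bayes methods (Sun and McLain, 2012; Seo et al., 2025), with guarantees that depend on a model for that distribution. Brennan et al. (2020) and Ignatiadis and Wager (2022) give confidence bounds for its functionals. To our knowledge, the optimal correction has not been identified, even for normal data with known variance.

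We therefore ask how far least-favorable-point calibration can be relaxed while keeping the guarantee for every configuration of the groups.

Our answer has three parts. First, we prove a lower bound for all audits. Near the boundary, the disparities can be moved onto a lattice that the data cannot detect and that multiplies the expected number of false flags by an explicit constant. The bound holds at every design we consider, however smooth. Second, we attain the constant by changing only the cutoff of CEL. This improves the multiplicity of the conditioning and discarding methods by a factor of order at least $\sqrt{\log N}$. Third, we obtain the same exact limit with the hypotheses interchanged, a simultaneous version of a problem that Tang, Xie and Zhu leave open.

Several tools are borrowed. High-frequency perturbations are classical in deconvolution lower bounds (Carroll and Hall, 1988; Fan, 1991), and Jin (2008) estimates null proportions by Fourier methods. Our majorant is due to Graham and Vaaler (1981). The use of a split and a gate follows the spirit of SEL.

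Section 2 gives the setting, Section 3 the results, and Section 4 some numerical values. Section 5 discusses limitations. The proofs are in the Appendix.

**Notation.** There are $K$ groups, limits are taken as $K\to\infty$, and $L=\log K$. We write $\bar\Phi=1-\Phi$, $\Pi_k(x)=\mathbb P\{\mathrm{Poisson}(x)>k\}$ and
$$B(y)=\frac{y}{1-e^{-y}},\qquad s(z)=\Big(\frac{\sin\pi z}{\pi z}\Big)^2,\qquad \widetilde F(\omega)=\int F(u)e^{-\mathrm i\omega u}\,du .$$
Constants $C$ may change from line to line. They do not depend on $K$ or on the configuration.

## 2 Preliminaries

The groups are disjoint and contain $n=n_K$ observations each. Let $M_{ji}$ be the metric of observation $i$ in group $j$, and let the reference $\theta_P$ be known. Then $X_{ji}=M_{ji}-\theta_P-\epsilon_0$ has law $P_j$, mean $\mu_j=\epsilon_j-\epsilon_0$ and variance $\sigma_j^2$. Group $j$ is *acceptable* if $\mu_j\le0$.

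In dual form, the CEL statistic is $Z_j^2$, where $Z_j\ge0$ and
$$Z_j^2=2\sup_{\lambda\ge0}\sum_{i=1}^n\log(1+\lambda X_{ji}).$$
The supremum is over $\lambda$ for which every $1+\lambda X_{ji}$ is positive. When $Z_j>0$, the CEL $p$-value is $\bar\Phi(Z_j)$.

**Definition 1.** An *audit* is a possibly randomized rule that returns a set $\mathcal R$ of flagged groups. Let $V$ be the number of acceptable groups in $\mathcal R$. Given $\alpha\in(0,1)$ and integers $k=k_K\ge0$, the audit is *valid* on a class $\mathcal Q$ of laws if
$$\limsup_{K\to\infty}\ \sup_{P_1,\dots,P_K\in\mathcal Q}\mathbb P(V>k)\le\alpha .$$

For $k=0$, this is the violation-certification requirement imposed on all groups together. General $k$ gives the generalized familywise error rate of Lehmann and Romano (2005). Define $x_k$ by $\Pi_k(x_k)=\alpha$. Then $x_0=-\log(1-\alpha)$, and $x_k\sim k$ as $k\to\infty$.

Fix $C_0$, and let $\mathcal P$ be the class of laws with $\mathbb Ee^{|X|/C_0}\le C_0$ and $\operatorname{Var}X\ge1/C_0$. The validity of our audit requires only the first condition below. The others describe the designs under which audits are compared.

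(1) The observations are independent, $X_{ji}\sim P_j\in\mathcal P$, and $\log\log K=o(\log n)$.

(2) A fixed law $P^0$ has mean zero, variance $\sigma^2$ and cumulant generating function $\psi$. The laws $e^{\tau x-\psi(\tau)}P^0(dx)$ belong to $\mathcal P$ for all $\tau$ in a compact interval $I$ with $0$ in its interior. Let $P^u$ be the law with $\tau=u/(\sigma\sqrt n)$. Then $P_j=P^{u_j}$, where the $u_j$ are i.i.d. with density $g_K$ on $\sigma\sqrt n\,I$.

(3) Put $N=Kg_K(0)$ and $\gamma_K=g_K/g_K(0)$. Then $\liminf\log N/\log K>0$, the functions $\gamma_K$ are uniformly bounded, and $\gamma_K(v_K)\to1$ whenever $v_K\to0$. For all $b,D>0$,
$$\liminf_{K\to\infty}\ \inf_{|u|\le D\sqrt{\log N}}\gamma_K(u)e^{u^2/(2b^2)}>0 .$$

(4) Either $k$ is constant or $k\to\infty$, and $\log(k+1)/\log N\to1-\beta$ for some $\beta\in(0,1]$.

**Remark 1.** Condition (2) covers binary, normal and exponential metrics. Near the boundary, $u_j$ measures the excess disparity in standard errors. Condition (3) covers two natural cases.

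- In the *fixed design*, the disparities have a fixed bounded density $f$ that is continuous and positive at $\epsilon_0$, and $K\ge n^{1/2+c}$ for some $c>0$. Here $N=Kf(\epsilon_0)\sigma/\sqrt n$.
- In the *local design*, $g_K$ is the normalized restriction of a bounded, continuous, positive density $g$ with $\log g(u)=o(u^2)$, such as a Laplace or Student density. Here $N\sim Kg(0)$.

**Remark 2.** We count false flags because their proportion is uninformative in the fixed design. There $N/K\to0$, so even flagging every group with $Z_j>0$ gives a vanishing false flagging rate.

Our benchmark is CEL with a cutoff that uses the unknown $N$. For $c>0$, let
$$p_{\rm or}=\frac{x_k\sqrt{2\beta\log N}}{N},\qquad t(c)=\bar\Phi^{-1}(c\,p_{\rm or}),\qquad \mathcal R(c)=\{j:Z_j>t(c)\}.$$

**Theorem 1.** *Suppose that conditions (1)–(4) hold.*

*(a) The number of acceptable groups in $\mathcal R(c)$ is binomial with mean $(c+o(1))x_k$.*

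*(b) In the fixed design, for $0<c<1$,*
$$|\mathcal R(1)|-|\mathcal R(c)|=\{\log(1/c)+o_P(1)\}\frac{N}{\sqrt{2\beta\log N}} .$$

By part (a), the limiting error probability of $\mathcal R(c)$ is below $\alpha$ for $c<1$ and above $\alpha$ for $c>1$. Thus $p_{\rm or}$ is the $p$-value cutoff of an oracle who knows the design.

## 3 The limit of simultaneous tolerance-based auditing

Define
$$\kappa=B\big(2\pi\sqrt{2\beta}\big).$$
We show that $p_{\rm or}/\kappa$ is the largest cutoff that a valid audit can match.

### 3.1 A lower bound for violation certification

**Theorem 2.** *Suppose that conditions (1)–(4) hold, and let $\mathcal R$ be any audit that is valid on the family $\{P^u\}$. Then, for every $c>1/\kappa$,*
$$\limsup_{K\to\infty}\mathbb P\{|\mathcal R|\ge|\mathcal R(c)|\}\le\frac{\alpha}{\lim_K\Pi_k(c\kappa x_k)}<1 .$$
*The bound equals $\alpha/\{1-(1-\alpha)^{c\kappa}\}$ if $k=0$, and $\alpha$ if $k\to\infty$.*

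The audit may know $P^0$, may be tailored to $g_K$, and need not use $p$-values. In particular, the theorem covers every valid recalibration of SEL and ASEL. The bound cannot be below $\alpha$, since an audit may flag all groups with probability $\alpha$.

The constant arises as follows. At a high cutoff $t$, a group lying a small distance $y$ inside the boundary is flagged with probability about $\bar\Phi(t)e^{-ty}$. Summing the weights $e^{-ty}$ over a smooth design gives $N/t$. Summing them over a lattice of spacing $h$ through the boundary gives $Nh/(1-e^{-th})$, which is $B(th)$ times larger. Spacings up to $2\pi/\sqrt{\log N}$ are undetectable, while $t\sim\sqrt{2\beta\log N}$. The logarithms cancel in the product $th$.

### 3.2 An audit that attains the bound

We estimate from above the effective multiplicity
$$\sum_{j:\,d_j\le0}e^{td_j},\qquad d_j=\frac{\sqrt n\,\mu_j}{\sigma_j}.$$
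Gaussian deconvolution of the test statistics would amplify their non-normality by a factor of up to about $\sqrt N$. We avoid this by evaluating the empirical likelihood product at an imaginary multiplier. The expectation of that product depends on $P_j$ only through its mean.

*Split and gate.* Let $m=\lceil n/L\rceil$. Let $\bar X_j^*$ and $\hat\sigma_j^2$ be the mean and variance (with divisor $m$) of the first $m$ observations in group $j$. Put
$$\mathcal J=\{j:\hat\sigma_j>0,\ \sqrt n|\bar X_j^*|\le L^3\hat\sigma_j\},\qquad J=|\mathcal J|+e^{2\sqrt L},$$
$$T=(\log J-\sqrt L)^{1/2},\qquad h=2\pi/T .$$

*Imaginary multiplier.* From the remaining observations, compute
$$\hat\varphi(\omega)=\sum_{j\in\mathcal J}\ \prod_{i=m+1}^n\Big(1+\frac{\mathrm i\omega\sqrt n\,X_{ji}}{(n-m)\hat\sigma_j}\Big).$$

*Effective multiplicity.* Let $H_a$ be the Graham–Vaaler function, given explicitly in Lemma 3, and let $F_t(u)=H_{th}(-u/h)$. Then $F_t(u)\ge e^{tu}\mathbf 1\{u\le0\}$. Define
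$$\hat K(t)=\frac1{2\pi}\int_{-T}^T\widetilde F_t(\omega)\hat\varphi(\omega)\,d\omega+JL^{-5},$$
which is real by conjugate symmetry.

*Cutoff.* Let $\mathcal T=L^{-1}\mathbb Z\cap[L^{1/4},2\sqrt L]$. Let $\hat t$ be the smallest $t\in\mathcal T$ such that
$$\hat K(t)\bar\Phi(t)\le(1-1/L)x_k,$$
with $\hat t=\infty$ if there is none. The audit is $\widehat{\mathcal R}=\{j:Z_j>\hat t\}$. It uses only the data, $\alpha$ and $k$.

**Theorem 3.** *(a) Under condition (1), $\widehat{\mathcal R}$ is valid on $\mathcal P$ for every sequence $k$.*

*(b) Under conditions (1)–(4), $\mathbb P\{\widehat{\mathcal R}\supseteq\mathcal R(c)\}\to1$ for every $c<1/\kappa$.*

Theorems 2 and 3 meet at $c=1/\kappa$. Validity over the nonparametric class $\mathcal P$ therefore costs no more, at this precision, than validity over one known exponential family.

### 3.3 Sensitivity-oriented screening

A *screen* clears a set $\mathcal C$ of groups and issues an alert for the others. It is valid if Definition 1 holds with $V$ replaced by the number of missed violations, $\#\{j\in\mathcal C:\mu_j>0\}$. Let $\widehat{\mathcal C}$ and $\mathcal C(c)$ be the sets $\widehat{\mathcal R}$ and $\mathcal R(c)$ computed from the observations $-X_{ji}$.

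**Corollary 1.** *Under condition (1), $\widehat{\mathcal C}$ is a valid screen on $\mathcal P$. Under conditions (1)–(4), it contains $\mathcal C(c)$ with probability tending to one for every $c<1/\kappa$. For $c>1/\kappa$, every screen that is valid on $\{P^u\}$ satisfies the bound of Theorem 2 with $\mathcal C,\mathcal C(c)$ in place of $\mathcal R,\mathcal R(c)$.*

By Theorem 1(b), moving both cutoffs from $p_{\rm or}$ to $p_{\rm or}/\kappa$ in the fixed design leaves an additional $(2\log\kappa+o_P(1))N/\sqrt{2\beta\log N}$ groups neither certified nor cleared.

## 4 Numerical values

The following values are computed from the formula for $\kappa$.

| Errors allowed | constant | $N^{1/2}$ | $N^{3/4}$ | $N^{9/10}$ |
|---|---|---|---|---|
| $\kappa$ | 8.887 | 6.295 | 4.496 | 2.990 |
| $\log\kappa$ | 2.185 | 1.840 | 1.503 | 1.095 |

For $k=0$, Theorem 1(a) shows that CEL at the optimal cutoff makes a false declaration with limiting probability $1-(1-\alpha)^{1/\kappa}$. At $\alpha=5\%$, this is $0.58\%$. The rest of the nominal level protects against the lattice.

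## 5 Conclusion

In a simultaneous tolerance audit, a least favorable lattice takes the place of the least favorable point. The familywise correction can be reduced from $K$ tests to about $8.887\,N/\sqrt{2\log N}$ tests, and no further.

The results have limitations. They are asymptotic, and the tuning constants were chosen for the proofs, so we make no claim about moderate $K$. We assume disjoint groups of equal size, a known reference and exponential moments. The lower bound concerns exponential-family designs and excludes local designs with Gaussian or lighter tails, for which we have not determined the constant.

## Appendix: Technical proofs

Throughout, $K$ is large and $\delta=L^{-2}$. By condition (1), every power of $L$ is smaller than every positive power of $n$. Put $S_j=\sqrt n\bar X_j/\sigma_j$.

Under condition (2), let $d(u)$ and $\sigma(u)$ be the values of $d_j$ and $\sigma_j$ under $P^u$. On $I$, $\psi''$ is bounded above and away from zero, and $\psi'''$ is bounded. Hence $d(u)$ has the sign of $u$, and
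$$|d(u)-u|\le\frac{Cu^2}{\sqrt n},\qquad |d(u)|\ge\frac{|u|}C,\qquad\Big|\frac{\sigma(u)}\sigma-1\Big|\le\frac{C|u|}{\sqrt n}.\tag{A.1}$$
Condition (4) gives $p_{\rm or}=N^{-\beta+o(1)}$. Therefore any $t=t(c)+O(1/L)$ satisfies
$$t\sim\sqrt{2\beta\log N},\qquad N\bar\Phi(t)/t\sim cx_k.\tag{A.2}$$
We also use $\bar\Phi(t+y)\le e^{-ty}\bar\Phi(t)$ for $t,y\ge0$. The ratio of the two sides tends to one if $t\to\infty$ and $y\to0$.

### A.1 Related lemmas

**Lemma 1** (known results).

*(i) (Rio, 2009.) For i.i.d. $Y_1,\dots,Y_r$ and $p\ge2$, $\|\bar Y-\mathbb EY\|_p\le2\sqrt{p/r}\,\|Y\|_p$.*

*(ii) (Cramér's theorem; see Chen et al., 2013.) Uniformly over $\mathcal P$ and $0\le x\le n^{1/6}$,*
$$\mathbb P(S_j-d_j>x)=\bar\Phi(x)\{1+O((1+x^3)/\sqrt n)\}.$$

*(iii) (Barbour and Hall, 1984.) A sum of independent Bernoulli$(\pi_j)$ variables is within $\max_j\pi_j$ of Poisson$(\sum_j\pi_j)$ in total variation.*

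**Lemma 2.** *Under condition (1), the following hold uniformly over $\mathcal P$.*

*(a) With probability at least $1-CK^{-5}$,*
$$|S_j-d_j|\le L^2,\qquad \big|\min(Z_j,L/3)-\min((S_j)_+,L/3)\big|\le\delta,\tag{A.3}$$
$$\sqrt n|\bar X^*_j-\mu_j|\le CL^2,\qquad|\hat\sigma_j/\sigma_j-1|\le CL^3/\sqrt n.\tag{A.4}$$

*(b) If $d_j\le0$ and $1\le t\le2\sqrt L$, then*
$$\mathbb P(Z_j>t)=\{1+O(L^{-3/2})\}\bar\Phi(t-d_j)+O(K^{-5}).$$

**Proof.** Drop the index $j$. On $\mathcal P$ we have $\|X\|_p\le Cp$. Apply Lemma 1(i) with $p=L$ and then Markov's inequality. With probability at least $1-CK^{-5}$, the averages over the first $r$ observations satisfy, for $r\in\{m,n\}$,
$$|\bar X-\mu|\le CL^{3/2}/\sqrt r,\qquad|\overline{X^2}-\mathbb EX^2|\le CL^{5/2}/\sqrt r .$$
By a union bound we may also require $\max_i|X_i|\le n^{1/8}$. This proves (A.4) and the first part of (A.3).

If $S\le0$, then $Z=0$. Otherwise, put $v^2=n^{-1}\sum X_i^2$ and $S'=\sqrt n\bar X/v$, so that $v^2=\sigma^2+\bar X^2+O(L^{5/2}/\sqrt n)$. For $\lambda=y/(v\sqrt n)$ with $0\le y\le L$, Taylor's formula gives
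$$\sum_i\log(1+\lambda X_i)=yS'-y^2/2+O(L^3n^{-3/8}).$$
If $S'\le L/2$, concavity places the maximizer in this range, and $Z^2=S'^2+O(L^3n^{-3/8})$. In this case $\bar X=O(L/\sqrt n)$, so $v/\sigma=1+O(L^{5/2}/\sqrt n)$ and $|Z-S|\le\delta$. If $S'>L/2$, then $S\ge L/3$, and the choice $y=L/2$ gives $Z\ge L/3$. This proves (a).

By (A.3), $\mathbb P(Z>t)$ lies between $\mathbb P(S>t+\delta)$ and $\mathbb P(S>t-\delta)$, up to $O(K^{-5})$. If $t-d\le4\sqrt L$, use Lemma 1(ii), noting that a shift by $\delta$ changes $\bar\Phi$ by a factor $1+O(\delta\sqrt L)$. Otherwise both sides of (b) are $O(K^{-5})$. ∎

**Lemma 3** (Graham and Vaaler, 1981). *For $a>0$, there is an entire function $H_a$ such that*
$$0\le H_a(x)-e^{-ax}\mathbf 1\{x\ge0\}\le s(x)\quad(x\in\mathbb R),\qquad\int H_a=\frac1{1-e^{-a}},$$
*and $\widetilde H_a$ vanishes outside $(-2\pi,2\pi)$.*

**Proof.** We restate the construction in probabilistic terms. Let $Y$ be the sum of two independent standard logistic variables, so that $\mathbb Ee^{zY}=1/s(z)$ for $|\Re z|<1$. Set
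$$H_a(z)=\begin{cases}s(z)\,\mathbb Ee^{z(Y-a)_+},&\Re z<1,\\ e^{-az}+s(z)\{1-\mathbb Ee^{-z(a-Y)_+}\},&\Re z>-1.\end{cases}$$
The formulas agree on the common strip, because $e^{zy_+}+e^{-z(-y)_+}=1+e^{zy}$. Using the first for $\Re z<0$ and the second for $\Re z\ge0$ gives the stated inequalities and $|H_a(z)|\le3e^{2\pi|\Im z|}$. The Paley–Wiener theorem and the continuity of $\widetilde H_a$ give its support. Poisson summation then yields $\int H_a=\sum_{l\in\mathbb Z}H_a(l)=\sum_{l\ge0}e^{-al}$. ∎

**Lemma 4.** *Under condition (1), with probability tending to one uniformly over configurations,*
$$\{j:|d_j|\le L^3/2\}\subseteq\mathcal J\subseteq\{j:|d_j|\le2L^3\},$$
*and, for all $t\in\mathcal T$,*
$$\tfrac12JL^{-5}\le\hat K(t)-\sum_{j\in\mathcal J}F_t(d_j)\le\tfrac32JL^{-5}.$$

**Proof.** Condition on the first $m$ observations of every group. With probability $1-O(K^{-4})$, they satisfy (A.4) for all $j$, which gives the inclusions. Now $\mathcal J$, $T$ and the $\hat\sigma_j$ are fixed, and $\sqrt L\le T^2\le L$.

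Let $n'=n-m$, $j\in\mathcal J$ and $|\omega|\le T$. The $j$th product in $\hat\varphi(\omega)$ has mean $(1+\mathrm iy/n')^{n'}$, where $y=\omega d_j\sigma_j/\hat\sigma_j=O(L^{7/2})$. This mean differs from $e^{\mathrm i\omega d_j}$ by at most
$$Cy^2/n'+|y-\omega d_j|\le CL^7/\sqrt n.$$
The second absolute moment of the product is
$$\Big(1+\frac{\omega^2n(\sigma_j^2+\mu_j^2)}{n'^2\hat\sigma_j^2}\Big)^{n'}\le e^{\omega^2(1+C/L)}\le Ce^{T^2}=CJe^{-\sqrt L}.$$
The products are independent. With $\varphi(\omega)=\sum_{j\in\mathcal J}e^{\mathrm i\omega d_j}$, it follows that
$$\mathbb E|\hat\varphi(\omega)-\varphi(\omega)|\le CJ\big(e^{-\sqrt L/2}+L^7/\sqrt n\big).$$
By Markov's inequality, $\int_{-T}^T|\hat\varphi-\varphi|\le JL^{-5}$ with probability tending to one.

By Lemma 3, $\widetilde F_t$ is supported in $[-T,T]$, and
$$|\widetilde F_t|\le\int F_t=\frac{h}{1-e^{-th}}\le h+\frac1t\le1.\tag{A.5}$$
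Fourier inversion gives $\sum_{j\in\mathcal J}F_t(d_j)=(2\pi)^{-1}\int_{-T}^T\widetilde F_t\varphi$, and the claim follows. ∎

### A.2 Construction of the least favorable lattice

Under condition (2), put $W_j=\sqrt n\bar X_j/\sigma$. The likelihood ratio of one group's sample under $P^u$, relative to $P^0$, is
$$q_u(W)=\exp\{uW-n\psi(u/(\sigma\sqrt n))\}.$$

**Lemma 5.** *Suppose that conditions (1)–(3) hold. Fix $\eta\in(0,1)$, and put $T_0=(1+\eta)\sqrt{\log N}$ and $h_0=2\pi/T_0$. There are probability measures $G'_K$ on $\sigma\sqrt n\,I$ with the following properties.*

*(a) Replacing $g_K$ by $G'_K$ changes the law of the entire data set by $o(1)$ in total variation.*

*(b) For each fixed integer $l$, $G'_K(\{lh_0\})\sim(1-\eta)h_0g_K(0)$.*

*(c) $G'_K([1,2])\ge g_K(0)/C$, and $G'_K([u,u+1])\le Cg_K(0)$ for all $u$.*

**Proof.** *Step 1: the measure.* Choose $b>1$ with $(1+\eta)^2(1-b^{-2})>1+\eta$. Let $U$ be an odd multiple of $h_0/2$ in $[3bT_0,3bT_0+h_0]$. By condition (3), there are constants $\rho,c_1>0$ such that
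$$\gamma_K(u)\ge1-\eta\quad(|u|\le\rho),\qquad\gamma_K(u)\ge c_1e^{-u^2/(2b^2)}\quad(|u|\le U).$$
Choose $A>0$ with $(\pi A\rho)^{-2}\le c_1$, and define
$$w(z)=(1-\eta)g_K(0)\,s(Az)\,e^{-z^2/(2b^2)}.$$
Since $s(x)\le\min\{1,(\pi x)^{-2}\}$, we have $0\le w\le g_K$ on $[-U,U]$. Hence
$$G''(du)=\big(g_K(u)-w(u)\mathbf 1\{|u|<U\}\big)du+h_0\sum_{|lh_0|<U}w(lh_0)\,\delta_{lh_0}(du)$$
is a positive measure, where $\delta_x$ denotes the point mass at $x$. Let $G'_K$ be its normalization. Step 3 shows that the total mass of $G''$ tends to one. Since $w/g_K(0)$ is a fixed bounded continuous function, (b) follows, and (c) follows by a Riemann sum approximation.

*Step 2: the change in the marginal density.* Let $f_0=\int q_ug_K(u)\,du$ and $f_1=\int q_u\,G''(du)$. Their difference is the error of a trapezoidal rule, which we bound by the classical contour argument (see Trefethen and Weideman, 2014).

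Consider the rectangle $|\Re z|\le U$, $|\Im z|\le T_0$. On it, $q_z$ is analytic and $n\psi(z/(\sigma\sqrt n))=z^2/2+o(1)$ uniformly. Thus, for every value of $W$,
$$|q_{u+\mathrm iy}|\le2e^{y^2/2}q_u,\qquad|w(u+\mathrm iy)|\le g_K(0)\exp\Big\{2\pi A|y|+\frac{y^2-u^2}{2b^2}\Big\}.$$
Let $\Gamma_+$ and $\Gamma_-$ run from $-U$ to $U$ along the upper and lower halves of the boundary. The residue theorem for $w(z)q_z/(e^{\mathrm iT_0z}-1)$, together with $-1/(e^x-1)=1+1/(e^{-x}-1)$, gives
$$f_1-f_0=\int_{\Gamma_+}\frac{w(z)q_z}{e^{-\mathrm iT_0z}-1}\,dz+\int_{\Gamma_-}\frac{w(z)q_z}{e^{\mathrm iT_0z}-1}\,dz .$$
Write this as $\Delta_1+\Delta_2$, the contributions of the horizontal and the vertical sides. Both are real by conjugate symmetry.

On the horizontal sides, the denominators have modulus at least $e^{T_0^2}-1$. Using $g_K(0)e^{-u^2/(2b^2)}\le g_K(u)/c_1$, we obtain
$$|\Delta_1|\le r_K\int_{-U}^Uq_ug_K(u)\,du\le r_Kf_0,\qquad r_K=C\exp\{2\pi AT_0-(1-b^{-2})T_0^2/2\}.$$
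The choice of $b$ gives $r_K^2\le N^{-1-\eta}$. Let $\mathbb E^0$ denote expectation under $P^0$, so that $\mathbb E^0q_u=1$. Then
$$K\,\mathbb E^0(\Delta_1^2/f_0)\le Kr_K^2\int_{-U}^Ug_K\le CUN^{-\eta}\to0 .$$

On the vertical sides, $T_0U$ is an odd multiple of $\pi$, so the denominators have modulus at least one. Since $U^2/(2b^2)\ge9T_0^2/2$,
$$K\,\mathbb E^0|\Delta_2|\le CNT_0\exp\{2\pi AT_0-7T_0^2/2\}\to0 .$$

*Step 3: Hellinger distance.* Since $f_0+\Delta_1\ge0$, the triangle inequality through $\sqrt{f_0+\Delta_1}$ gives
$$D_K^2:=\mathbb E^0\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le2\,\mathbb E^0|\Delta_2|+2\,\mathbb E^0(\Delta_1^2/f_0)=o(1/K).$$
The total mass of $G''$ is $\mathbb E^0f_1$, and its square root is within $D_K$ of one. After normalization, the Hellinger distance for one group is therefore at most $2D_K$. For $K$ independent groups, the total variation distance is at most $2\sqrt K D_K\to0$. ∎

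### A.3 Proofs of the theorems and the corollary

**Proof of Theorem 1.** The groups are i.i.d., so both counts are binomial.

(a) Put $t=t(c)$. By Lemma 2(b), the mean is
$$(1+o(1))N\int_{u\le0}\bar\Phi(t-d(u))\gamma_K(u)\,du+O(K^{-4}).$$
Substitute $u=-y/t$. By (A.1), the integrand divided by $\bar\Phi(t)$ tends to $e^{-y}$ and is bounded by $Ce^{-y/C}$. Dominated convergence and (A.2) give the claim.

(b) Let $t_1=t(1)$ and $t_2=t(c)$, so that $t_2-t_1\sim\log(1/c)/t_1$. By (A.1) and (A.3), groups with $|u_j|>L^3$ contribute $O(K^{-4})$ to the mean count. For $|u|\le L^3$, (A.3) and the Berry–Esseen theorem place $P^u(t_1<Z\le t_2)$ between the two values of
$$\Phi(t_2\pm\delta-u)-\Phi(t_1\mp\delta-u),$$
up to $O(L^6/\sqrt n+K^{-5})$. The integral of this probability over $|u|\le L^3$ is thus $t_2-t_1+O(\delta)$. In the fixed design, $\gamma_K\to1$ uniformly on that interval. The mean count is therefore asymptotic to $N(t_2-t_1)\to\infty$, and Chebyshev's inequality completes the proof. ∎

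**Proof of Theorem 2.** Put $a=2\pi\sqrt{2\beta}$ and fix $r\in(1,c\kappa)$. Choose $\eta$ so that
$$(1-\eta)\,c\,B(a/(1+\eta))>r.$$
Let $\mathbb P'$ denote probability when the $u_j$ are drawn from the measure $G'_K$ of Lemma 5. Averaging the validity requirement over configurations gives $\mathbb P'(V>k)\le\alpha+o(1)$.

*Reduction to the sufficient statistics.* Put $t=t(c)+2\delta$ and $\mathcal A=\{j:W_j>t\}$. Suppose that (A.3) holds for all $j$, and let $j\in\mathcal A$. If $|u_j|\le L^3$, then (A.1) gives $S_j>t(c)+\delta$. Otherwise $S_j$ is positive and $|S_j|\ge L^3/C-L^2$. In both cases $Z_j>t(c)$. Hence $\mathcal A\subseteq\mathcal R(c)$ with probability tending to one, and Lemma 5(a) gives
$$\mathbb P\{|\mathcal R|\ge|\mathcal R(c)|\}\le\mathbb P'\{|\mathcal R|\ge|\mathcal A|\}+o(1).\tag{A.6}$$

*Posterior probabilities.* Under $\mathbb P'$, given the data and the audit's randomization, the events $\{u_j\le0\}$ are independent. Their probabilities are $\pi(W_j)$, where
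$$\pi(W)=\frac{\int_{u\le0}q_u(W)\,G'_K(du)}{\int q_u(W)\,G'_K(du)}.$$
This function is nonincreasing, because $q_u(W)$ is nonincreasing in $W$ for $u\le0$ and increasing for $u>0$. Since $\psi\ge0$, Lemma 5(c) bounds the numerator at $W=t$ by $\int_{u\le0}e^u\,G'_K(du)\le Cg_K(0)$. The interval $[1,2]$ contributes at least $e^{t-3}g_K(0)/C$ to the denominator. Thus $\pi(t)\to0$.

Let $\Sigma=\sum_{j\in\mathcal A}\pi(W_j)$. Then
$$\mathbb E'\Sigma=K\int_{u\le0}P^u(W>t)\,G'_K(du),\qquad\operatorname{Var}'\Sigma\le\pi(t)\,\mathbb E'\Sigma .$$
For fixed $l\ge0$, Lemma 1(ii) and (A.1) give $P^{-lh_0}(W>t)\sim\bar\Phi(t)e^{-lth_0}$. By Lemma 5(b), for every fixed $l_0$,
$$\mathbb E'\Sigma\ge(1-\eta-o(1))\,\frac{N\bar\Phi(t)}t\;th_0\sum_{l=0}^{l_0}e^{-lth_0}.$$
Here $th_0\to a/(1+\eta)$. Using (A.2) and taking $l_0$ large, we obtain $\liminf\mathbb E'\Sigma/x_k>r$. Since $x_k\ge x_0>0$, Chebyshev's inequality gives $\mathbb P'(\Sigma\ge rx_k)\to1$.

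*Conclusion.* The groups in $\mathcal A$ have the $|\mathcal A|$ smallest posterior probabilities. On the event $|\mathcal R|\ge|\mathcal A|$, the conditional law of $V$ therefore dominates that of a sum of independent Bernoulli$(\pi(W_j))$ variables over $j\in\mathcal A$. By Lemma 1(iii), this sum is within $\pi(t)$ of Poisson$(\Sigma)$ in total variation. Consequently,
$$\alpha+o(1)\ge\mathbb P'(V>k)\ge\mathbb P'\{|\mathcal R|\ge|\mathcal A|\}\,\Pi_k(rx_k)-o(1).$$
Combine this with (A.6). If $k$ is constant, let $r\uparrow c\kappa$ and note that $\Pi_k(c\kappa x_k)>\alpha$. If $k\to\infty$, then $\Pi_k(rx_k)\to1$. ∎

**Proof of Theorem 3.** (a) Fix a configuration, and put $\Lambda(t)=\sum_{j:d_j\le0}\bar\Phi(t-d_j)$. On the event of Lemma 4, the acceptable groups outside $\mathcal J$ have $d_j<-L^3/2$. Hence, for all $t\in\mathcal T$,
$$\frac{\Lambda(t)}{\bar\Phi(t)}\le\sum_{j:d_j\le0}e^{td_j}\le\sum_{j\in\mathcal J}F_t(d_j)+Ke^{-L^3/2}\le\hat K(t).$$
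Let $t_*$ be the smallest $t\in\mathcal T$ with $\Lambda(t)\le(1-1/L)x_k$. It is nonrandom, and it exists because $K\bar\Phi(\max\mathcal T)\to0$. On the same event $\hat t\ge t_*$, so
$$V\le V_*:=\#\{j:d_j\le0,\ Z_j>t_*\}.$$
The variable $V_*$ is a sum of independent indicators. By Lemma 2(b), their probabilities tend to zero uniformly, and
$$\mathbb EV_*\le\{1+O(L^{-3/2})\}(1-1/L)x_k+O(K^{-4})\le x_k .$$
Lemma 1(iii) gives $\mathbb P(V_*>k)\le\alpha+o(1)$, uniformly over configurations.

(b) Let $t$ be the largest point of $\mathcal T$ not exceeding $t(c)$, so that (A.2) holds. By Lemma 4 and (A.1), with probability tending to one,
$$\{j:|u_j|\le1\}\subseteq\mathcal J\subseteq\{j:|u_j|\le3L^3\}.$$
Condition (3) and Chebyshev's inequality then give $N/C\le J\le CNL^3$ with probability tending to one. On this event,
$$T^2=\log N+O(\sqrt L),\qquad th\to a=2\pi\sqrt{2\beta},\qquad JL^{-5}=o(N/t).$$
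By (A.5) and Fourier inversion, $|F_t'|\le L$. Since $F_t\ge0$, Lemma 4 and (A.1) yield
$$\hat K(t)\le\sum_{j:|u_j|\le3L^3}F_t(u_j)+o(N/t).$$

The function $F_t$ is random through $T$, so we bound this sum in the Fourier domain. For each $\omega$, the sum $\chi(\omega)=\sum_je^{\mathrm i\omega u_j}\mathbf 1\{|u_j|\le3L^3\}$ has variance at most $CNL^3$. Thus
$$\int_{-\sqrt L}^{\sqrt L}|\chi-\mathbb E\chi|=O_P(\sqrt NL^2)=o_P(N/t).$$
Using (A.5) again,
$$\hat K(t)\le N\int F_t\gamma_K+o_P(N/t)=Nh\int H_{th}(x)\gamma_K(-hx)\,dx+o_P(N/t).$$
By Lemma 3, $H_{th}(x)\le e^{-ax/2}\mathbf 1\{x\ge0\}+s(x)$. Also, $\gamma_K(-hx)$ is bounded and tends to one for each $x$, uniformly over the above range of $T$. Dominated convergence gives
$$\hat K(t)\le\frac{Nh}{1-e^{-th}}+o_P(N/t)=(\kappa+o_P(1))\frac Nt .$$
By (A.2), $\hat K(t)\bar\Phi(t)\le(c\kappa+o_P(1))x_k$. Since $c\kappa<1$, we have $\hat t\le t\le t(c)$ with probability tending to one. ∎

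**Proof of Corollary 1.** The reflection $X\mapsto-X$ preserves $\mathcal P$, conditions (1)–(4) and $N$. After reflection, a missed violation is a selected group with strictly negative mean. Theorem 3 therefore gives the claims about $\widehat{\mathcal C}$.

For the lower bound, apply Lemma 5 to the reflected design and move the atom of $G'_K$ at $0$ to $-K^{-2}$. By Pinsker's inequality, this changes the law of one group's sample by $O(K^{-2})$ in total variation, and the law of the data by $O(1/K)$. The events $\{u_j<0\}$ and $\{u_j\le0\}$ now agree almost surely, and $P^{-K^{-2}}(W>t)\sim\bar\Phi(t)$. The proof of Theorem 2 then applies without further change. ∎
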